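# When Computable Noisy Data Beat Perfect Informants

Claude

*Autonomous unpublished manuscript*

## Abstract

Case and Jain studied behaviorally correct learning of grammars from noisy data sequences that are required to be computable. They showed that a class of *recursive* languages learnable from such data is also learnable from informants, that is, from complete and correct data. They asked whether this can fail for r.e. languages.

It can. There is an infinite class of r.e. languages that is learnable without anomalies from computable noisy texts, and also from computable noisy informants. Yet each machine learns only finitely many of its members from informants, even with a finite anomaly bound that depends on the language.

The boundary is determined exactly in terms of Turing degrees. Such a class exists within every *high* r.e. degree. For classes of non-high r.e. languages, informants can always replace computable data, with no increase in the number of anomalies.

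For uniformly r.e. classes learned without anomalies, the two kinds of noisy data differ. Computable noisy texts can still beat informants. Learnability from computable noisy informants, however, implies explanatory learnability from informants.

## 1 Introduction

Suppose two algorithmic learners are trying to find grammars for the same language. The first is told, correctly and for every number, whether that number belongs to the language. The second sees only examples, finitely many of them false, but is promised that some unknown program generates them. Can the second learner ever have the advantage?

We study this question in Gold's model [Gol67]. A learner succeeds *behaviorally correctly* (**Bc**) if all but finitely many of its conjectures are grammars for the target [Bār74, CL82, CS83]. For $\mathbf{Bc}^n$, each of these grammars may have up to $n$ errors, called anomalies. Noise is understood as in [Ste97]: true data recur forever and false data eventually stop.

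Restricting texts to be computable is known to help **Bc**-learners [CL82, Fre85]. Case and Jain [CJ01] showed that it helps greatly even in the presence of noise: every indexed family of recursive languages becomes learnable. Indexed families, however, are also learnable from informants. More generally, with REC denoting the recursive languages, [CJ01, Theorem 12] gives

$$\mathbf{RecTxtBc}^n\cap 2^{\mathrm{REC}}\subseteq \mathbf{InfBc}^n. \tag{1}$$

The reason is that an informant for a recursive language can be turned into a computable text by listing the language in increasing order. For a nonrecursive language that listing is not computable. Accordingly, [CJ01, Section 3] asks, for $m\le n$, whether

$$\mathbf{NoisyRecTxtBc}^m-\mathbf{InfBc}^n\neq\emptyset
\quad\text{and whether}\quad
\mathbf{NoisyRecInfBc}^m-\mathbf{InfBc}^n\neq\emptyset. \tag{2}$$

We know of no subsequent progress on (2) and of no published extension of (1).

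Our main example (Theorem 1 in Section 3.1) answers both questions affirmatively, for $m=0$ and all $n$ at once. Moreover, no infinite subclass of the example belongs to any $\mathbf{InfBc}^n$, so no finite team of informant learners covers it. The bound $n$ cannot be dropped, since all r.e. languages are learnable from informants when each conjecture need only be a finite variant of the target [CL82].

We then determine how far (1) extends (Corollary 1 in Section 3.2):

> In (1), REC can be replaced by the r.e. languages with degrees in a given set of r.e. degrees iff that set contains no high degree.

Highness is familiar in inductive inference as the property of an *oracle* that makes all recursive functions explanatorily learnable [AB91]. Here it is a property of the *target*, and it is what allows informants to fall behind.

Section 4 treats r.e. classes, the other kind of class for which [CJ01] studies synthesis. With $m=0$, the first question in (2) has an r.e. example (Theorem 3), and the second has none (Theorem 4).

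Several ingredients are classical. Waiting for a learner to go beyond its data and then contradicting it is the method of [Bār74, CS83]. Attacking a list of learners in rotation comes from team learning [Smi82]. The first construction uses a form of high permitting (see [Mar66, Soa87]). The simulation builds on locking sequences [BB75] and on their one-sided version for recursive languages in [CJ01, Lemma 2].

## 2 Preliminaries

### 2.1 Notation and Identification Criteria

Unexplained notions are from [Soa87]. $N$ is the set of natural numbers. We fix an acceptable programming system $\varphi$ with complexity measure $\Phi$. Let $W_i$ be the domain of $\varphi_i$, and let $W_{i,s}=\{x<s\mid \Phi_i(x)<s\}$. A *language* is an r.e. set, and an *r.e. class* is one of the form $\{W_j\mid j\in W_i\}$. An r.e. set $D$ is *high* iff $\emptyset''\le_T D'$.

We use Cantor's pairing function, so $\langle x,y\rangle\ge\max(x,y)$. Finite objects are coded by numbers, and "least" refers to their codes. We write $X=^nY$ if $X$ and $Y$ differ in at most $n$ elements, and $X\subseteq^*Y$ if $X-Y$ is finite.

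For a sequence $T$, $T[k]$ is its initial segment of length $k$. Concatenation is written $\diamond$. For a set $L$, $L[k]$ is the binary string $\chi_L(0)\cdots\chi_L(k-1)$. For a binary string $w$, $\mathrm{set}(w)=\{x<|w|\mid w(x)=1\}$.

There are four kinds of data for $L$.

* A *text* is an infinite sequence over $N\cup\{\#\}$ whose content, the set of numbers occurring in it, is $L$.
* An *informant* is an infinite sequence listing exactly the pairs $(x,\chi_L(x))$, possibly with pauses $\#$.
* A *noisy text* contains each member of $L$ infinitely often, and contains nonmembers at only finitely many positions.
* A *noisy informant* contains, for each $x$, the pair $(x,\chi_L(x))$ infinitely often and the pair $(x,1-\chi_L(x))$ finitely often.

$\mathrm{SEG}(X)$ is the set of finite sequences over $X\cup\{\#\}$. As input to a machine, a binary string $w$ stands for the informant segment $(0,w(0)),(1,w(1)),\ldots$.

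A *machine* algorithmically maps finite data sequences to grammars. It $\mathbf{Bc}^n$-identifies $L$ from a data sequence iff all but finitely many of its conjectures $i$ on that sequence satisfy $W_i=^nL$. It **Ex**-identifies $L$ iff its conjectures converge to a single grammar for $L$.

A class belongs to $\mathbf{InfBc}^n$ iff one machine $\mathbf{Bc}^n$-identifies each member from each of its informants. $\mathbf{InfEx}$ is defined likewise. So are $\mathbf{RecTxtBc}^n$, $\mathbf{NoisyRecTxtBc}^n$ and $\mathbf{NoisyRecInfBc}^n$, using recursive texts, recursive noisy texts and recursive noisy informants, respectively. The superscript $0$ is omitted.

For the **Bc** criteria we may take machines to be total, since the wait for a conjecture can be moved into the conjectured grammar. In this way we obtain an effective list $\mathbf H_0,\mathbf H_1,\ldots$ of total machines that simulates all informant machines.

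**Definition 1.** $L$ *defeats* an informant machine $\mathbf F$ iff, for every $n$, there are infinitely many $k$ with $W_{\mathbf F(L[k])}\neq^nL$.

### 2.2 Presentations and Columns

The following weak notion of data lets us handle both kinds of noise together.

**Definition 2.** An infinite sequence $T$ over $N\cup\{\#\}$ *presents* the set of numbers that occur in it infinitely often. A machine *recovers* $L$ iff it **Bc**-identifies $L$ from every recursive sequence presenting $L$.

The $c$-th *column* is $Q_c=\{\langle c,x\rangle\mid x\in N\}$, and its *marker* is $\langle c,0\rangle$. Put
$$\iota_c(Y)=\{\langle c,0\rangle\}\cup\{\langle c,x+1\rangle\mid x\in Y\}.$$
For a sequence $\sigma$, obtain $\pi_c(\sigma)$ by replacing each entry $\langle c,x+1\rangle$ by $x$ and every other entry by $\#$.

**Proposition 1.** *Let $C$ be a recursive set disjoint from $Q_c$.*

*(a) If $T$ presents $C\cup\iota_c(Y)$, then $\pi_c(T)$ presents $Y$.*

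*(b) From $c$, a decision procedure for $C$ and a total machine $\mathbf F$, one can compute a total machine $\mathbf F^{c,C}$ such that, whenever $Y$ defeats $\mathbf F^{c,C}$, the set $C\cup\iota_c(Y)$ defeats $\mathbf F$.*

**Proof.** Part (a) is immediate. For (b), given $w$ of length $k$, let $u=(C\cup\iota_c(\mathrm{set}(w)))[k]$, and output a grammar for $\{x\mid\langle c,x+1\rangle\in W_{\mathbf F(u)}\}$. If $w=Y[k]$, then $u=(C\cup\iota_c(Y))[k]$, because $\langle c,x+1\rangle>x$. An error of the new machine at $x$ is then an error of $\mathbf F$ at $\langle c,x+1\rangle$. ∎

### 2.3 Some Previous Results

**Fact 1** [CJ01, Theorem 6 and Corollary 1]. *For every $n$, $\mathbf{NoisyRecTxtBc}^n\cup\mathbf{NoisyRecInfBc}^n\subseteq\mathbf{RecTxtBc}^n$. Also, $\mathbf{NoisyRecTxtBc}$ contains every indexed family of recursive languages.*

**Fact 2** [Mar66]. *If an r.e. set $L$ is not high and $g\le_TL$ is total, then some total recursive $f$ satisfies $f(k)\ge g(k)$ for infinitely many $k$.*

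The next fact consists of the relativized Limit Lemma, applied to the index set of the total functions, and the Modulus Lemma [Soa87].

**Fact 3.** *Let $D$ be a high r.e. set.*

*(a) There is a $D$-recursive sequence of finite sets $\Theta_0,\Theta_1,\ldots$ such that, for each $i$ and all sufficiently large $j$, $i\in\Theta_j$ iff $\varphi_i$ is total.*

*(b) For every total $\Gamma\le_TD$ there are a recursive approximation $\Gamma_s(j)$ and a function $\mu\le_TD$ such that $\Gamma_s(j)=\Gamma(j)$ whenever $s\ge\mu(j)$.*

**Fact 4** [Lac68]. *Every nonrecursive r.e. set $A$ has a major subset. This is an r.e. set $B\subseteq A$ such that $A-B$ is infinite and, for every r.e. $W$ with $A\cup W=N$, the set $B\cup W$ is cofinite.*

For such $A$ and $B$, every recursive $R\subseteq^*A$ satisfies $R\subseteq^*B$. To see this, take for $W$ the complement of the recursive set $R\cap A$.

## 3 Principal Results on Arbitrary Classes

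### 3.1 An Example in Every High Degree

The following is our main example.

**Theorem 1.** *Let $D$ be a high r.e. set. There are pairwise distinct languages $L_0,L_1,\ldots$, each Turing equivalent to $D$, such that*

*(a) $\{L_e\mid e\in N\}\in\mathbf{NoisyRecTxtBc}\cap\mathbf{NoisyRecInfBc}$, and*

*(b) $L_e$ defeats each of $\mathbf H_0,\ldots,\mathbf H_e$.*

*In particular, no infinite subclass of $\{L_e\mid e\in N\}$ belongs to $\mathbf{InfBc}^n$ for any $n\in N$.*

The work is done by the next lemma. It finds the machine effectively, but not the language.

**Lemma 1.** *Let $D$ be a high r.e. set. From a finite list $\mathbf F_0,\ldots,\mathbf F_{r-1}$ of total informant machines one can compute a total machine $\mathbf M$ that recovers some language $L\equiv_TD$ defeating every machine on the list.*

**Proof.** We use effective recursion on $r$. For $r=0$, let $L=D$ and let $\mathbf M$ always output a fixed grammar for $D$. Now suppose $r>0$.

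The idea is to make a series of *attempts* to lure an informant machine into enumerating numbers beyond its data. An attempt offers several languages as bait. Since $\mathbf M$ must be able to learn one of them, it risks the same errors. It takes this risk only on inputs that it has seen to differ from each member of a finite list of recursive sequences. Each sequence presents just one set, so if there are more baits than sequences, some bait is still recovered. The sets $\Theta_j$ supply the lists.

Let $\Gamma(j)=(\Theta_j,\chi_D(j))$, and take $\Gamma_s$ and $\mu$ from Fact 3. Abbreviate $Q_{\langle a,p\rangle}$, $\iota_{\langle a,p\rangle}$, $\pi_{\langle a,p\rangle}$ by $Q_{a,p}$, $\iota_{a,p}$, $\pi_{a,p}$. Put $R_a=\bigcup_pQ_{a,p}$. The sets $R_a$ partition $N$, and every member of $R_a$ is at least $a$.

We enumerate a set $V$ and maintain a stack of attempts, with positions numbered $0,1,\ldots$ from the bottom. Some attempts will be declared *successful*. To *discard* attempt $a$ is to remove it from the stack and put all of $R_a$ into $V$. Let $V_s$ be the recursive set put into $V$ by the end of stage $s$.

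Attempt $a$ is created at the end of stage $a$. If its position is $j$, it receives the following fixed parameters:

* its *stored value* $\Gamma_a(j)$, say $(\Theta,d)$;
* its *level* $\ell_a$, the number of successful attempts below it;
* its *list* $S_a=\{i\in\Theta\mid i<\ell_a\}$;
* its *target* $q_a=\ell_a\bmod r$;
* its *background* $C_a=V_a\cup\bigcup_{b>a}R_b$.

The backgrounds are uniformly recursive, and $C_a\cap R_a=\emptyset$.

An attempt $a$ on the stack is *ready* at stage $s$ iff both of the following hold:

* neither $a$ nor any attempt above it is successful;
* $\Phi_i(x)\le s$ for all $i\in S_a$ and all $x\le m$, where $m$ is the number of earlier stages at which $a$ acted.

**Stage $s$**

1. If, for some $j$, the attempt at position $j$ has a stored value different from $\Gamma_s(j)$, discard the lowest such attempt and all attempts above it.
2. If some attempt is now ready, the lowest ready attempt $a$ *acts*, as follows.
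   * Discard all attempts above $a$.
   * Check whether there are $p\le\ell_a$, $k$ with $a\le k\le s$, and $X\subseteq Q_{a,p}\cap[0,k)$ such that
   $$\mathrm{card}\big(\{x\in Q_{a,p}\mid x\ge k\}\cap W_{\mathbf F_{q_a}((C_a\cup X)[k]),\,s}\big)>k. \tag{3}$$
   If so, take the least such triple, put $X$ into $V$, and declare $a$ successful.
3. Create attempt $s$ on top of the stack.

**End stage $s$**

We use two properties of the stack repeatedly.

* While $a$ is on the stack, no attempt $b<a$ acts or is discarded. So $V$ agrees with $C_a$ on $\bigcup_{b<a}R_b$ during that time.
* Once $a$ has acted at stage $s$, every $b$ with $a<b<s$ has been discarded.

For each $a$ and $p\le\ell_a$, apply the induction hypothesis to the $r-1$ machines $\mathbf F_q^{\langle a,p\rangle,C_a}$ with $q\ne q_a$. This effectively yields a machine $\mathbf M_{a,p}$ that recovers some language $Y_{a,p}\equiv_TD$ defeating those machines. The baits of attempt $a$ are the languages
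$$G_{a,p}=C_a\cup\iota_{a,p}(Y_{a,p}),\qquad p\le\ell_a.$$
They are pairwise distinct and Turing equivalent to $D$. By Proposition 1(b), they defeat every $\mathbf F_q$ with $q\neq q_a$.

Now define $\mathbf M$. The set $W_{\mathbf M(\sigma)}$ consists of $V$ together with the following *contributions*. Suppose that attempt $a$ acts at a stage $s\ge|\sigma|$, and that

(i) for each $i\in S_a$ there is an $x<|\sigma|$ with $\Phi_i(x)\le s$ and $\varphi_i(x)\ne\sigma(x)$, and

(ii) at least one of the markers of $Q_{a,0},\ldots,Q_{a,\ell_a}$ occurs in $\sigma$, and the last such occurrence is of the marker of $Q_{a,p}$.

Then $a$ contributes $\iota_{a,p}(W_{\mathbf M_{a,p}(\pi_{a,p}(\sigma)),s})$. This is a subset of $R_a$. Hence the contributions of an attempt that is eventually discarded lie in $V$.

*Case 1: Some attempt $a$ acts infinitely often.*

Then $a$ is never discarded and never successful, $V=C_a$, and $\varphi_i$ is total for every $i\in S_a$. There are $\ell_a+1$ baits, and $\mathrm{card}(S_a)\le\ell_a$. So we can choose $p\le\ell_a$ such that no $\varphi_i$ with $i\in S_a$ presents $G_{a,p}$. Let $L=G_{a,p}$.

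Let $T$ be a recursive presentation of $L$, and let $\sigma$ be a sufficiently long initial segment of $T$. Since $T$ differs from each of the total functions $\varphi_i$, $i\in S_a$, condition (i) holds for all large $s$. Only one marker of attempt $a$ occurs infinitely often in $T$, so (ii) holds with our chosen $p$. By Proposition 1(a), $\mathbf M_{a,p}(\pi_{a,p}(\sigma))$ is a grammar for $Y_{a,p}$.

The contributions of $a$ therefore add up to $\iota_{a,p}(Y_{a,p})$. Attempts $b<a$ contribute nothing once $|\sigma|>a$, and attempts $b>a$ are discarded. Thus $W_{\mathbf M(\sigma)}=L$, and $\mathbf M$ recovers $L$.

It remains to consider $\mathbf F_{q_a}$. For $k\ge a$, the set $X=L\cap Q_{a,p}\cap[0,k)$ satisfies $(C_a\cup X)[k]=L[k]$. Since $a$ never succeeds, $W_{\mathbf F_{q_a}(L[k])}\cap Q_{a,p}$ is finite. But $L\cap Q_{a,p}$ is infinite, because $Y_{a,p}$ is nonrecursive. So $L$ defeats $\mathbf F_{q_a}$ too.

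*Case 2: Every attempt acts only finitely often.*

Let $L=V$. Call an attempt *permanent* if it is never discarded.

**Claim 1.** *Each position $j$ is eventually occupied by a permanent attempt $a_j$, whose stored value is $\Gamma(j)$.*

**Proof.** By induction, take a stage after which $a_0,\ldots,a_{j-1}$ are on the stack and never act, and after which $\Gamma_s(j)=\Gamma(j)$. At the end of the next stage, position $j$ is occupied by an attempt storing $\Gamma(j)$. Neither step 1 nor step 2 can later discard it. □

No $a_{j'}$ with $j'<j$ acts after $a_j$ is created. So $\ell_{a_j}$ is the number of attempts among $a_0,\ldots,a_{j-1}$ that are ever successful.

**Claim 2.** *Infinitely many permanent attempts are successful.*

**Proof.** Suppose exactly $\ell$ of them are. Choose $j$ above their positions and so large that $\varphi_i$ is total for every $i\in\Theta_j$ with $i<\ell$. Let $a=a_j$. Then $\ell_a=\ell$, and the second condition of readiness holds for $a$ at all large stages.

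If $a$ is ready, then $a$ or an attempt below it acts. This happens only finitely often. Since $a$ is never successful, it follows that at step 2 of every sufficiently late stage there is a successful attempt above $a$.

Fix such a stage, and let $b$ be the lowest successful attempt above $a$ at that point. While $b$ is on the stack, no attempt below it is ready. So none of them becomes successful, and $b$ cannot be discarded in step 2. As $b$ is not permanent, it is discarded in step 1 of a later stage, together with everything above it. At step 2 of that stage there is no successful attempt above $a$, a contradiction. □

**Claim 3.** *$V$ defeats every $\mathbf F_q$.*

**Proof.** Let a permanent attempt $a$ succeed at stage $s$ with $p,k,X$. Then $V\cap R_a=X$. Also, $V$ agrees with $C_a$ on $R_b$ for every $b<s$ other than $a$. For $b\ge s$, the set $R_b$ has no element below $k$. Thus $V[k]=(C_a\cup X)[k]$. By (3), $W_{\mathbf F_{q_a}(V[k])}$ has more than $k\ge a$ elements outside $V$.

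The successful permanent attempts have levels $0,1,2,\ldots$. So each $q<r$ is the target of infinitely many of them. □

**Claim 4.** *$\mathbf M$ recovers $V$.*

**Proof.** Let $T=\varphi_i$ be total. By Claims 1 and 2, $i\in S_{a_j}$ for all but finitely many $j$. By (i), these attempts contribute nothing on initial segments of $T$. The remaining permanent attempts act at only finitely many stages in all, so they contribute nothing on long segments. All other attempts are discarded. Hence $W_{\mathbf M(T[k])}=V$ for all large $k$. □

**Claim 5.** *$V\equiv_TD$.*

**Proof.** Attempt $a$ is permanent iff the marker of $Q_{a,\ell_a+1}$ is not in $V$. So $V$ computes $a_j$ from $j$, and the stored value of $a_j$ gives $\chi_D(j)$.

Conversely, given $a$, use $D$ to search for $s$, $j$ and $b>a$ such that $b$ is a successful attempt at position $j$ at the end of stage $s$, and $s\ge\mu(j')$ for all $j'\le j$. The search ends by Claim 2. Step 1 never discards this $b$, because the stored values at positions up to $j$ are correct and their approximations have settled. Step 2 never discards it, because no attempt below it is ready. So $b$ is permanent, and $V\cap R_a=V_b\cap R_a$. □

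These claims complete Case 2. The construction of $\mathbf M$ is uniform in the given list and in the procedure for lists of length $r-1$. The lemma follows. ∎

**Proof of Theorem 1.** Apply Lemma 1 to $\mathbf H_0^{e,\emptyset},\ldots,\mathbf H_e^{e,\emptyset}$. This gives a language $Y_e$ and, effectively in $e$, a machine $\mathbf M_e$. Put $L_e=\iota_e(Y_e)$. These languages are pairwise distinct and Turing equivalent to $D$. Proposition 1(b) gives part (b).

On a segment $\sigma$ of a noisy text, let $e$ be the column of the last number in $\sigma$, and output a grammar for $\iota_e(W_{\mathbf M_e(\pi_e(\sigma))})$. On a recursive noisy text for a member of the class, the value $e$ is eventually correct. Such a text is a recursive presentation, so almost all conjectures are correct.

On a segment of a noisy informant, take instead the least $e$ such that the latest entry about $\langle e,0\rangle$ is positive. This value is also eventually correct. Replace each entry $(x,1)$ by $x$ and all other entries by $\#$. This turns a recursive noisy informant into a recursive presentation, and we proceed as before.

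In either case, output an arbitrary grammar while $e$ is undefined. ∎

### 3.2 A Simulation for Non-High Languages

We next show that highness in Theorem 1 is necessary, even if anomalies are allowed.

**Theorem 2.** *From $n\in N$ and a machine $\mathbf M$ one can compute a machine that $\mathbf{InfBc}^n$-identifies every non-high language that $\mathbf M$ $\mathbf{RecTxtBc}^n$-identifies.*

Take $\mathbf M$ to be total. For a fixed language $L$ and $\rho\in\mathrm{SEG}(L)$, let $\mathrm{err}(\rho)=\mathrm{card}(W_{\mathbf M(\rho)}-L)$, which may be infinite. The next lemma is the only place where non-highness is used.

**Lemma 2.** *Let $L$ be a non-high language, $\sigma\in\mathrm{SEG}(L)$ and $j\in N$. Suppose every extension of $\sigma$ in $\mathrm{SEG}(L)$ has an extension $\rho\in\mathrm{SEG}(L)$ with $\mathrm{err}(\rho)\ge j$. Then $\sigma$ extends to a recursive text $T$ for $L$ with $\mathrm{err}(T[k])\ge j$ for infinitely many $k$.*

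**Proof.** Fix a grammar $i$ and a recursive text $T_0$ for $L$. Let $\tau$ range over the extensions of $\sigma$ in $\mathrm{SEG}(L)$. A *candidate for $\tau$* is a triple $(\rho,X,t)$ such that

* $\rho$ extends $\tau\diamond T_0[|\tau|+1]$ and belongs to $\mathrm{SEG}(W_{i,t})$, and
* $X\subseteq W_{\mathbf M(\rho),t}$ and $\mathrm{card}(X)=j$.

The candidate is *genuine* iff $X\cap L=\emptyset$. Being a candidate is decidable. By hypothesis, every $\tau$ has a least genuine candidate $c(\tau)$.

Let $c(\tau,s)$ be the least candidate for $\tau$ with $X\cap W_{i,s}=\emptyset$. It can be computed from $\tau$ and $s$, is nondecreasing in $s$, and eventually equals $c(\tau)$. Let $g(k)$ be the least $s$ such that $c(\tau,s)=c(\tau)$ for all $\tau$ with code at most $k$. Then $g\le_TL$. By Fact 2 there is a recursive $f$ with $f(k)\ge g(k)$ infinitely often. We may take $f$ nondecreasing.

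Let $k_0$ be the code of $\sigma$, and put $\tau_{k_0}=\sigma$. Given $\tau_k$, let $\rho$ be the first component of $c(\tau_k,f(k))$. Put $\tau_{k+1}=\rho$ if the code of $\rho$ is at most $k+1$, and $\tau_{k+1}=\tau_k$ otherwise. Thus $\tau_k$ always has code at most $k$.

Suppose $f(k)\ge g(k)$. From step $k$ until the sequence next changes, the candidate considered is $c(\tau_k)$. So a change does occur, and it leads to a $\rho$ with $\mathrm{err}(\rho)\ge j$. This happens infinitely often. The union of the $\tau_k$ is therefore infinite and contains every entry of $T_0$. It is the required text. ∎

**Proof of Theorem 2.** Let $L$ be a non-high language that $\mathbf M$ $\mathbf{RecTxtBc}^n$-identifies. Call $\sigma\in\mathrm{SEG}(L)$ *$j$-bounded* iff $\mathrm{err}(\rho)\le j$ for all $\rho\in\mathrm{SEG}(L)$ extending $\sigma$. An $n$-bounded sequence exists. Otherwise Lemma 2, with $j=n+1$, would give a recursive text on which $\mathbf M$ fails.

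Let $\sigma_n$ be the least $n$-bounded sequence. For $j>0$, let $\sigma_{j-1}$ be the least $(j-1)$-bounded extension of $\sigma_j$, as long as there is one. Let $\sigma_h$ be the last sequence defined in this way, so $0\le h\le n$.

Call a pair $(j,\rho)$ *good* iff $h\le j\le n$, $\rho\in\mathrm{SEG}(L)$ extends $\sigma_j$, and
$$\mathrm{err}(\rho)=j,\qquad \mathrm{card}(L-W_{\mathbf M(\rho)})\le n.$$
Lemma 2 applies to $\sigma_h$ and $h$. This follows from the choice of $h$ if $h>0$, and is trivial if $h=0$. Since $\mathbf M$ succeeds on the resulting text, some pair $(h,\rho)$ is good. Let $(j^*,\rho^*)$ be the least good pair.

We now describe the informant machine, which does not depend on $L$. Suppose its input has length $k$, with positive data $P$ and negative data $Z$. Only sequences in $\mathrm{SEG}(P)$ with code at most $k$ are considered. Call such a $\sigma$ *apparently $j$-bounded* iff $\mathrm{card}(W_{\mathbf M(\rho),k}\cap Z)\le j$ for all such $\rho$ extending $\sigma$. Compute $\sigma^k_n,\sigma^k_{n-1},\ldots$ in the same way as $\sigma_n,\sigma_{n-1},\ldots$, using apparent boundedness, for as long as they exist.

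Call $(j,\rho)$ *plausible at $s$* iff $\sigma_j^k$ is defined, $\rho$ is one of the sequences considered, $\rho$ extends $\sigma_j^k$, and
$$\mathrm{card}(W_{\mathbf M(\rho),s}\cap Z)\ge j,\qquad \mathrm{card}(P-W_{\mathbf M(\rho),s})\le n.$$
The machine outputs a grammar for the set $E$ enumerated as follows, starting with $E=P$.

**Stage $s$**

1. Let $(j,\rho)$ be the least pair plausible at $s$. If there is none, end the stage.
2. If $\mathrm{card}\big(E-(P\cup W_{\mathbf M(\rho),s})\big)\le j$, add $W_{\mathbf M(\rho),s}-Z$ to $E$.

**End stage $s$**

**Claim 6.** *On any informant for $L$, the following hold for all large $k$.*

*(a) $\sigma^k_j=\sigma_j$ for $h\le j\le n$.*

*(b) For all large $s$, the pair chosen at stage $s$ is $(j^*,\rho^*)$.*

*(c) $P\cup(W_{\mathbf M(\rho^*)}-Z)=L$.*

**Proof.** For each fixed $\sigma$ and $j$ and all large $k$, $\sigma$ is apparently $j$-bounded iff it is $j$-bounded. Part (a) follows by downward induction on $j$. Part (c) holds because $W_{\mathbf M(\rho^*)}$ is a finite variant of $L$.

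For (b), once $k$ is large, $(j^*,\rho^*)$ is plausible at all large $s$. Consider one of the finitely many smaller pairs $(j,\rho)$. If $j\ge h$, it violates one of the conditions for being good. For large $k$ it then violates the corresponding condition for plausibility at every $s$.

If $j<h$, plausibility requires an initial segment of $\rho$ that extends $\sigma_h$ and is apparently $(h-1)$-bounded. No extension of $\sigma_h$ is $(h-1)$-bounded, so this too fails for large $k$. □

Fix $k$ as in Claim 6.

**Claim 7.** *At every stage, $\mathrm{card}(E-L)\le h$.*

**Proof.** This holds initially. Note also that $E\cap Z$ is always empty. Suppose the test in step 2 is passed with $(j,\rho)$.

If $j\ge h$, then $\rho$ extends $\sigma_j$, so $\mathrm{err}(\rho)\le j$. Already $j$ elements of $W_{\mathbf M(\rho)}$ lie in $Z$. So only members of $L$ are added.

If $j<h$, then $\rho$ extends $\sigma_h$. So $W_{\mathbf M(\rho),s}-Z$ has at most $h-j$ elements outside $L$. By the test, the new $E$ consists of this set, $P$, and at most $j$ further elements. It therefore has at most $h$ elements outside $L$. □

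Consider the stages at which the chosen pair has settled to $(j^*,\rho^*)$. While the test fails, $E$ is a fixed finite set with at most $h\le j^*$ elements outside $L$. By Claim 6(c), the test is therefore eventually passed. So it is passed infinitely often, and $L\subseteq E$. Together with Claim 7, this gives $E=^nL$. ∎

Theorems 1 and 2 and Fact 1 give the exact range of (1).

**Corollary 1.** *Let $\mathcal S$ be a set of r.e. Turing degrees, and let $m\le n$ be natural numbers. Let $\mathbf J$ be one of $\mathbf{RecTxtBc}^m$, $\mathbf{NoisyRecTxtBc}^m$ and $\mathbf{NoisyRecInfBc}^m$. The following are equivalent.*

*(a) Every class in $\mathbf J$ whose languages all have degrees in $\mathcal S$ belongs to $\mathbf{InfBc}^n$.*

*(b) $\mathcal S$ contains no high degree.*

## 4 Principal Results on R.E. Classes

Every indexed family is in $\mathbf{InfEx}$ [Gol67], so no indexed family witnesses (2). We now ask whether an r.e. class can do so with $m=0$.

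### 4.1 Noisy Texts

**Theorem 3.** *There is an r.e. class in $\mathbf{NoisyRecTxtBc}$ such that every $\mathbf H_e$ is defeated by some member. In particular, the class is not in $\mathbf{InfBc}^n$ for any $n\in N$.*

**Proof.** Fix $A$ and a major subset $B$ as in Fact 4. By Fact 1, fix a total machine $\mathbf M_*$ that $\mathbf{NoisyRecTxtBc}$-identifies all finite and all cofinite sets.

For each $e$, run the following construction against $\mathbf F=\mathbf H_e^{e+1,\emptyset}$. Start with $b_0=0$.

**Stage $a$**

1. Let $O_a=\emptyset$.
2. For each binary string $w$ of length $b_a+1$ that ends in $1$, in turn, perform the following *search*.
   * Its *guess* is $G=\mathrm{set}(w)\cup\{x>b_a\mid x\notin O_a\}$, for the current value of $O_a$.
   * Look for $k>\max(O_a\cup\{b_a\})$ and a set $X\subseteq W_{\mathbf F(G[k])}$ of $a+1$ numbers, all at least $k$.
   * If they are found, add $X$ to $O_a$.
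3. Let $t_a$ be the total computation time used so far, and let $b_{a+1}=1+\max(O_a\cup\{b_a,t_a\})$.

**End stage $a$**

Put $t_a=\infty$ if stage $a$ starts and never ends. Define an r.e. set $V$ by enumerating, for each completed stage $a$,

* all $x\notin O_a$ with $b_a<x<b_{a+1}$;
* the number $b_a$, if $a\in A$;
* all of $O_a$, if $a\in B$.

Define a machine $\mathbf M_e$ as follows. On $\sigma$, take the least $a$ with $|\sigma|<t_a$. For each $s<t_a$, the conjecture enumerates those $x\in W_{\mathbf M_*(\sigma),s}$ for which either

(i) $x\le b_a$ and $x$ occurs in $\sigma$ at a position at least $a$, or

(ii) $x>b_a$ and $b_a$ occurs in $\sigma$.

If stage $a$ ends, the conjecture also enumerates $V$.

*Case 1: All stages end.*

For $a\in A-B$, consider the search with $w=V[b_a+1]$. Its $G,k,X$ satisfy $G[k]=V[k]$ and $X\cap V=\emptyset$. Since $A-B$ is infinite, $V$ defeats $\mathbf F$.

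Let $T$ be a recursive noisy text for $V$. The set $R=\{a\mid b_a\text{ occurs in }T[t_a]\}$ is recursive. Only finitely many numbers outside $V$ occur in $T$, so $R\subseteq^*A$. Hence $R\subseteq^*B$.

On a sufficiently long initial segment $\sigma$ of $T$, the number $a$ is large. So (i) admits only members of $V$. If (ii) admits $x$, then $a\in R$, and hence $a\in B$. Also $b_a<x<t_a<b_{a+1}$, so $x\in V$. Thus $W_{\mathbf M_e(\sigma)}=V$.

*Case 2: A search in stage $a$, with guess $G$, never ends.*

Then $W_{\mathbf F(G[k])}$ is finite for all large $k$, so the cofinite set $G$ defeats $\mathbf F$. Here $V\subseteq[0,b_a)$ and $b_a\in G$.

On a recursive noisy text for either $V$ or $G$, the conjectures of $\mathbf M_*$ are eventually correct. From some point on, every member of the target also satisfies (i) or (ii). So $\mathbf M_e$ $\mathbf{NoisyRecTxtBc}$-identifies both $V$ and $G$.

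Now let $\mathcal L$ consist of $N$ and, for each $e$, the language $\iota_{e+1}(V)$ and, in Case 2, the language $\iota_{e+1}(G)$. By Proposition 1(b), every $\mathbf H_e$ is defeated by a member of $\mathcal L$.

The class $\mathcal L$ is r.e. The sets $V$ are uniformly r.e. in $e$. For each search that starts, we list a grammar that enumerates $\iota_{e+1}(G)$, and that enumerates all of $N$ if the search ends.

Finally, $\mathcal L$ is learned as follows. Given $\sigma$, obtain $\sigma'$ by replacing every entry other than $\langle0,0\rangle$ by $\#$. The conjecture enumerates $N$ if $\langle0,0\rangle\in W_{\mathbf M_*(\sigma')}$. If the last number in $\sigma$ lies in a column $Q_{e+1}$, it also enumerates $\iota_{e+1}(W_{\mathbf M_e(\pi_{e+1}(\sigma))})$.

On a recursive noisy text for $N$, the first clause applies from some point on. For any other member $\iota_{e+1}(Y)$, it eventually ceases to apply and the column is eventually correct. Since $\pi_{e+1}$ turns the input into a recursive noisy text for $Y$, almost all conjectures are correct. ∎

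### 4.2 Noisy Informants

For noisy informants the answer is the opposite, and one even obtains convergence to a single grammar.

**Theorem 4.** *Every r.e. class in $\mathbf{NoisyRecInfBc}$ belongs to $\mathbf{InfEx}$.*

**Proof.** We may assume the class is nonempty. Write it as $\{L_i\mid i\in N\}$, with uniformly recursive finite enumerations $L_{i,s}$. Let a total machine $\mathbf M$ $\mathbf{NoisyRecInfBc}$-identify it.

For a binary string $u$, say that $\tau$ *forces $u$ after $\sigma$* iff

* for each $x<|u|$, $\tau$ contains $(x,u(x))$ and does not contain $(x,1-u(x))$, and
* $\mathrm{set}(u)\subseteq W_{\mathbf M(\sigma\diamond\tau)}$.

This relation is r.e. Moreover, for all $i,t,\sigma$, some $\tau$ forces $L_i[t]$ after $\sigma$. To see this, list in round $s$ the pairs $(x,\chi_{L_{i,s}}(x))$ with $x<s$, starting at a round so late that no pair with $x<t$ is wrong. Call the resulting sequence $I$. Then $\sigma\diamond I$ is a recursive noisy informant for $L_i$, so any sufficiently long initial segment of $I$ will do.

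Let $\Sigma_0$ contain only the empty sequence. Given a finite set $\Sigma_t$, search, for each $i\le t$, for an $s\ge t$ and sequences $\tau(\sigma,i,t)$, $\sigma\in\Sigma_t$, such that $\tau(\sigma,i,t)$ forces $L_{i,s}[t]$ after $\sigma$. The search ends by the preceding paragraph. With the $s$ found for $i$, put
$$u_i^t=L_{i,s}[t],\qquad U_t=\{u_i^t\mid i\le t\},\qquad \Sigma_{t+1}=\{\sigma\diamond\tau(\sigma,i,t)\mid\sigma\in\Sigma_t,\ i\le t\}.$$

Fix $L=L_i$. Let $v_t=u_i^t$ for $t\ge i$, and $v_t=u_0^t$ for $t<i$. Then $v_t$ converges pointwise to $\chi_L$.

**Claim 8.** *If a recursive sequence $w_t\in U_t$ converges pointwise to $\chi_L$, then $\mathrm{set}(w_t)\subseteq L$ for all but finitely many $t$.*

**Proof.** Start with the empty sequence $\sigma_0$. Put $\sigma_{t+1}=\sigma_t\diamond\tau(\sigma_t,j,t)$ for the least $j$ with $u_j^t=w_t$. The union of the $\sigma_t$ is a recursive noisy informant for $L$. Hence $\mathrm{set}(w_t)\subseteq W_{\mathbf M(\sigma_{t+1})}=L$ for all large $t$. □

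Call $y<t$ *exposed at $t$* iff $v_t(y)=0$ and some member of $U_t$ extends $v_t[y]\diamond1$.

**Claim 9.** *Only finitely many $y$ are exposed at infinitely many $t$.*

**Proof.** At each $t$, select the least $y$ that is exposed at $t$ and was not selected earlier. Let $w_t\in U_t$ be the least witness to its exposure. If there is no such $y$, let $w_t=v_t$. The selected numbers are distinct, and $w_t$ agrees with $v_t$ below the number selected at $t$. So $w_t$ is a recursive sequence converging pointwise to $\chi_L$.

A number $y$ that is exposed infinitely often is not in $L$, and it is selected at some $t$. At that $t$ we have $y\in\mathrm{set}(w_t)-L$. Now apply Claim 8. □

For a binary string $w$, let $\mathrm{top}_t(w)$ be the lexicographically greatest member of $U_t$ extending $w$, if there is one. Ignoring undefined terms, put
$$X(w,m)=\bigcup_{t\ge m}\mathrm{set}(\mathrm{top}_t(w)).$$
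A grammar for $X(w,m)$ can be computed from $w$ and $m$, independently of $L$.

**Claim 10.** *There are $z$ and $m$ with $X(L[z],m)\subseteq L$. For all such $z$ and $m$, $X(L[z],m)=L$.*

**Proof.** For each $z$ and all large $t$, $v_t$ extends $L[z]$. So $\mathrm{top}_t(L[z])$ exists and is lexicographically at least $v_t$.

Take $z$ larger than every number exposed infinitely often. For large $t$, a first difference between $\mathrm{top}_t(L[z])$ and $v_t$ can occur only at some $y\ge z$ exposed at $t$. Each such $y$ is exposed finitely often. So $\mathrm{top}_t(L[z])$ converges pointwise to $\chi_L$. Filling the finitely many undefined terms with $v_t$, we obtain $m$ from Claim 8.

Now suppose $X(L[z],m)\subseteq L$ and $x\in L$. For large $t\ge m$ we have $v_t[x+1]=L[x+1]$. So the first $x+1$ bits of $\mathrm{top}_t(L[z])$ form a string that is lexicographically at least $L[x+1]$ and has no $1$ outside $L$. That string must equal $L[x+1]$. Hence $x\in X(L[z],m)$. □

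On an informant segment of length $k$, the learner takes the least pair $\langle z,m\rangle\le k$ such that the data determine $L[z]$ and no negative datum lies in $\mathrm{set}(\mathrm{top}_t(L[z]))$ for any $t$ with $m\le t\le k$. It outputs the grammar for $X(L[z],m)$, or an arbitrary grammar if there is no such pair.

The chosen pair converges to the least one with $X(L[z],m)\subseteq L$. By Claim 10, the final grammar is correct. ∎

## 5 Conclusions and Future Directions

Both comparison questions in (2) have positive answers. A promise that noisy data are computable can be worth more than complete and correct data. Among the r.e. degrees, this is possible exactly in the high ones. For r.e. classes learned without anomalies, it is possible with noisy texts and impossible with noisy informants.

Two questions are not settled here. First, the proof of Theorem 4 uses the absence of anomalies in Claim 9. We have not determined whether every r.e. class in $\mathbf{NoisyRecInfBc}^1$ belongs to some $\mathbf{InfBc}^n$. Second, Theorem 2 applies to any language for which the conclusion of Lemma 2 holds. It would be interesting to characterize these languages individually, rather than by their degrees.

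## References

[AB91] L. Adleman and M. Blum. Inductive inference and unsolvability. *Journal of Symbolic Logic*, 56:891–900, 1991.

[Bār74] J. Bārzdiņš. Two theorems on the limiting synthesis of functions. In *Theory of Algorithms and Programs*, vol. 1, pages 82–88. Latvian State University, 1974.

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[CJ01] J. Case and S. Jain. Synthesizing learners tolerating computable noisy data. *Journal of Computer and System Sciences*, 62:413–431, 2001.

[CL82] J. Case and C. Lynes. Machine inductive inference and language identification. In *Proceedings of ICALP 1982*, LNCS 140, pages 107–115. Springer, 1982.

[CS83] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.

[Fre85] R. Freivalds. Recursiveness of the enumerating functions increases the inferrability of recursively enumerable sets. *Bulletin of the EATCS*, 27:35–40, 1985.

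[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[Lac68] A. H. Lachlan. On the lattice of recursively enumerable sets. *Transactions of the American Mathematical Society*, 130:1–37, 1968.

[Mar66] D. A. Martin. Classes of recursively enumerable sets and degrees of unsolvability. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 12:295–310, 1966.

[Smi82] C. Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM*, 29:1144–1165, 1982.

[Soa87] R. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[Ste97] F. Stephan. Noisy inference and oracles. *Theoretical Computer Science*, 185:129–157, 1997.
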